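# Zeroth-Order Variance Reduction Has the Same Complexity in Every Norm Beyond $n=d^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) variance reduction is usually analyzed in the Euclidean norm, although many black-box problems come with a different geometry. We study how the norm affects the number of function values needed to find an $\epsilon$-stationary point of an average of $n$ functions on $\mathbb R^d$. Each function is $L$-smooth, and the initial gap is $\Delta$. Up to logarithmic factors, and for small $\epsilon$ with $d$ at least polylogarithmic in the other parameters, we show: a) if $n\ge d^2$, the minimax query complexity is $d\sqrt n\,L\Delta/\epsilon^2$ in **every** norm; b) one algorithm attains this together with the optimal number of iterations, $L\Delta/\epsilon^2$; and c) the threshold $d^2$ is sharp. For each $n\le d^2$ there is a norm with complexity $(nd)^{2/3}L\Delta/\epsilon^2$, while the Euclidean complexity keeps the factor $d\sqrt n$. The lower bounds hold separately in each norm, against all randomized algorithms with exact function values.

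## 1 Introduction

Liu et al. [1] brought stochastic variance reduction to gradient-free nonconvex optimization. Their three gradient estimators lead to different balances between iterations and function queries. This raises the question of what the best balance is, and of what determines the dependence on the dimension.

One expects geometry to enter the answer. Adversarial perturbations, a motivating application in [1], are commonly measured in $\ell_\infty$ or $\ell_1$. The cost of averaging stochastic gradients depends strongly on the norm. Some norms also allow progress along a few coordinates without estimating a whole gradient.

**Contributions.** We show that these effects disappear for large sums, and we locate the transition. Write $\kappa=L\Delta/\epsilon^2$.

- We prove a lower bound of $\tilde\Omega(\min\{d\sqrt n,n\}\kappa)$ queries in each $d$-dimensional normed space (Theorem 2).
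- We match it for $n\ge d^2$ with an algorithm that takes $O(\kappa)$ iterations in any norm (Theorem 1). In this regime neither resource has to be traded for the other.
- For each $n\le d^2$ we exhibit a norm with complexity $\tilde\Theta((nd)^{2/3}\kappa)$ (Theorem 3 and Corollary 1). So the threshold cannot be lowered.

## 2 Related work

In the Euclidean norm, SPIDER-SZO [2] and ZO-SPIDER-Coord [3] improve the query bounds of [1] to $O(dn+d\sqrt n\kappa)$. Transferring them to another norm through John's ellipsoid multiplies the second term by $d$. Non-Euclidean ZO methods and lower bounds for convex problems appear in [5, 6, 7].

Euclidean first-order lower bounds for stationarity were proved in [8, 9]. Peng, Tang and Jia [10] obtained the factor $\sqrt n$ under individual smoothness by spreading a weak signal over all components.

The closest ZO lower bounds are those of Xia and Yuan [11]. In the Euclidean norm they prove $\Omega(d\epsilon^{-4})$ for a smooth average of Lipschitz components. They also prove $\Omega(d\kappa)$ for a single function when $d\gtrsim\kappa\log\kappa$. These results do not cover variance reduction or general norms.

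Our hard instance shares the weak signal with [10]. It shares with [11] the separation of chain coordinates from a reusable workspace, and the use of nested chains. Its reuse of registers resembles reversible simulation [12].

Our upper bound draws on nested variance reduction [4], multilevel Monte Carlo [13] and debiasing [14]. Its analysis uses a change of measure in the spirit of [15], and the link between Gaussian coding and the Wills functional [16].

## 3 Preliminaries

We consider
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f(0)-\inf f\le\Delta .$$
A norm $\|\cdot\|$ with dual $\|\cdot\|_*$ is given, and the goal is a point with $\|\nabla f(x)\|_*\le\epsilon$. Euclidean and Frobenius norms are written $|\cdot|$.

### 3.1 Assumptions

**A1:** $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ for all $i,x,y$.

**A2:** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|_*^2\le\sigma^2$ for all $x$, where $\sigma\in(0,\infty]$.

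Taking $\sigma=\infty$ removes A2. A query returns one exact value $f_i(x)$. An iteration is a batch of queries, all chosen before any is answered. Let $Q^*$ be the least query budget with which a randomized algorithm succeeds with probability $2/3$ on every instance. The algorithm knows the norm and the parameters.

We assume $\kappa\ge1$ and put
$$\bar n=\min\{n,\lceil\sigma^2/\epsilon^2\rceil\},\qquad \lambda=\log_2(2d),\qquad \Lambda=\log_2(2d\bar n\kappa).$$
The letters $C,c$ denote universal positive constants, and tildes hide powers of $\Lambda$. None of these depends on the norm.

### 3.2 ZO gradient estimation

Under A1, the quotient $[f_i(x+\mu a)-f_i(x)]/\mu$ is within $L\mu\|a\|^2/2$ of $\langle\nabla f_i(x),a\rangle$. Two queries therefore give a *measurement* of a component gradient along $a$, to any prescribed tolerance. Four queries do the same for a difference of two gradients.

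Let $G$ denote a standard Gaussian vector. For a matrix $M$ with $d$ rows, set
$$\ell(M)=(\mathbb E\|MG\|^2)^{1/2},\qquad \ell_*(M)=(\mathbb E\|MG\|_*^2)^{1/2}.$$
By the $\ell$-position theorem [17, Ch. 3], coordinates can be chosen so that
$$\ell_*(I)=1,\qquad \ell(I)\le Cd\lambda. \tag{1}$$
We use these coordinates except when discussing a specific norm. Since $|x|^2=\mathbb E\langle x,G\rangle^2$, they give $|x|\le\|x\|$ and hence $\|v\|_*\le|v|$.

## 4 ZO variance reduction in an arbitrary norm

### 4.1 A multilevel gradient estimator

Averaging in a general norm can require $d/\epsilon^2$ samples, and reading each sample in full takes $d$ measurements. We instead measure many samples coarsely and a few finely. For this to work, the reconstruction errors must cancel when averaged. Decoding the samples jointly achieves that.

**Proposition 1.** For all $a,b>0$ and $N$, there is a map $Y\mapsto\hat Z$ on $d\times N$ matrices with the following property. Let $Y_j=z_j+\beta_jg_j$, where the $g_j$ are independent standard Gaussian vectors. Let the scalars $(\beta_j)$ be nonnegative and independent of $(g_j)$, and let $Z=(z_j)$ be arbitrary. Then, outside an event of probability $1/(100\lambda)$,
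$$\sum_j\|z_j\|_*^2\le a^2\ \text{ and }\ \sum_j\beta_j^2\le b^2\quad\Longrightarrow\quad \ell_*(\hat Z-Z)\le C\lambda^3\sqrt{ab}.$$

**Proof:** See Appendix A.3. □

**Algorithm 1** (mean of vectors $v_1,\dots,v_n$). Put $m=\lceil\log_2d\rceil$.

1. Draw a list $S_0$ of $N_0$ independent uniform indices. For $l<m$, form $S_{l+1}$ by pairing the entries of $S_l$ and keeping a random entry of each pair.
2. For $l<m$, let $q=2^l$. For each vector $v$ listed in $S_l$, draw fresh $q\times d$ standard Gaussian matrices $A,A'$ and measure $y\approx Av$ and $y'\approx A'v$. Set
$$v^\circ\in\arg\min\{\|w\|_*:Aw=y\},\qquad Y=A'^{\top}(y'-A'v^\circ)/q.$$
3. At each level $l<m$, decode all the vectors $Y$ together by Proposition 1, and set $\hat v^l=v^\circ+\hat z$. On $S_m$, obtain $\hat v^m$ by measuring every coordinate.
4. Return $\operatorname{avg}_{S_0}\hat v^0+\sum_{l=1}^m\operatorname{avg}_{S_l}(\hat v^l-\hat v^{l-1})$.

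**Proposition 2.** Suppose $\frac1n\sum_i\|v_i\|_*^2\le V^2$ and $0<\epsilon\le V$. Independent repetitions of Algorithm 1 estimate $\frac1n\sum_iv_i$ within $\epsilon$ in $\|\cdot\|_*$, with probability $1-\delta$. They use one batch of at most $Cd\lambda^{11}(V/\epsilon)^2\log(2/\delta)$ measurements.

**Proof:** See Appendix A.4, which also specifies the parameters. □

### 4.2 Algorithm and convergence analysis

Let $2^H\in[\sqrt{\bar n},2\sqrt{\bar n})$. Each estimate below has accuracy $\epsilon/(4H+4)$.

**Algorithm 2.** Start at $x_0=0$ with $v_{-1}=0$. For $t=0,\dots,\lfloor8\kappa\rfloor$:

1. If $2^H$ divides $t$, let $v_t$ estimate $\nabla f(x_t)$. When $\bar n=n$, measure all coordinates of all components. Otherwise apply Proposition 2 to the vectors $\nabla f_i(x_t)-v_{t-1}$ and add $v_{t-1}$.
2. If not, let $s=t-2^h$, where $2^h$ is the largest power of two dividing $t$. Apply Proposition 2 to $\nabla f_i(x_t)-\nabla f_i(x_s)$ and add $v_s$ to obtain $v_t$.
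3. If $\|v_t\|_*\le3\epsilon/4$, return $x_t$. Otherwise set $x_{t+1}=x_t-\frac{\epsilon}{2L}u_t$, where $\|u_t\|=1$ and $\langle v_t,u_t\rangle=\|v_t\|_*$.

**Theorem 1.** Under A1 and A2, in any norm, Algorithm 2 returns an $\epsilon$-stationary point with probability at least $0.9$. It takes at most $8\kappa+1$ iterations and $C\Lambda^{14}d(\bar n+\sqrt{\bar n}\,\kappa)$ queries.

**Proof:** See Appendix A.5. □

## 5 Optimality and the threshold $n=d^2$

The lower bound uses only one feature of the norm. Fix a sufficiently large universal constant $C_*$. For $1\le\vartheta\le\sqrt d$, call vectors $e_1,\dots,e_r$ a *$\vartheta$-frame* if $r\ge d/4$ and, for all $\alpha\in\mathbb R^r$,
$$\|e_j\|_*\le1,\qquad \mathbb E\Big\|\sum_jG_je_j\Big\|_*^2\le d,\qquad \frac{|\alpha|}{C_*\lambda}\le\Big\|\sum_j\alpha_je_j\Big\|_*\le\vartheta|\alpha|. \tag{2}$$

**Proposition 3.** For $d\ge2$, every norm has a $\sqrt d$-frame.

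**Proof:** See Appendix A.6. □

**Theorem 2.** Suppose the norm has a $\vartheta$-frame, $d\ge C\Lambda^2$, and $\kappa\ge C\Lambda^5(\sqrt{\bar n}+\vartheta^2)$. Then
$$Q^*\ge\frac{c}{\Lambda^{10}}\cdot\frac{d\,\bar n\,\kappa}{\sqrt{\bar n}+\vartheta^2}.$$
Moreover, an algorithm that succeeds with probability $2/3$ using at most $(d\bar n\kappa)^{10}$ queries needs at least $c\kappa/\Lambda^5$ iterations.

**Proof:** See Appendix A.7. □

The construction explains the threshold. Each stage costs about $nd$ queries and has length about $\sqrt n\,\epsilon/L$. The part of the instance common to all components therefore needs curvature only $L/\sqrt n$. Moving this part from the Euclidean norm to the given norm multiplies its curvature by $\vartheta^2\le d$, which is harmless once $\sqrt n\ge d$. The component noise has no such slack. We build it from functions of single Gaussian linear forms, which are smooth in the given norm.

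The loss below the threshold is real.

**Theorem 3.** Let $n\le d^2$ and $\rho=(nd)^{1/6}$, and take the norm whose dual is
$$\|v\|_*=\max\{\|v\|_\infty,\ |v|/\rho\}. \tag{3}$$
Under A1, $O(\kappa)$ iterations and $O(nd+\lambda(nd)^{2/3}\kappa)$ queries suffice. This norm has a $\rho$-frame.

**Proof:** See Appendix A.8. □

**Corollary 1.** Let $d\ge C\Lambda^2$ and $\kappa\ge C\Lambda^5(\sqrt{\bar n}+d)$.

(a) If $\bar n\ge d^2$, then $Q^*=\tilde\Theta(d\sqrt{\bar n}\,\kappa)$ in every norm.

(b) If $\bar n=n\le d^2$, then $Q^*=\tilde\Theta(d\sqrt n\,\kappa)$ in the Euclidean norm and $Q^*=\tilde\Theta((nd)^{2/3}\kappa)$ in the norm (3). Their ratio is $\tilde\Theta((d^2/n)^{1/6})$.

**Proof:** Apply Theorem 2 with $\vartheta=\sqrt d$, $\vartheta=1$ and $\vartheta=\rho$, respectively. In (b) we have $\sqrt n\le\rho^2\le d$. The condition on $\kappa$ absorbs the additive terms in Theorems 1 and 3. □

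**Table 1.** Iterations and function queries without A2. The lower bounds assume the conditions of Corollary 1.

| Result | Norm | Iterations | Queries |
|---|---|---|---|
| ZO-SVRG-Coord [1], batch size 1 | Euclidean | $O(d\kappa)$ | $O((dn+d^2)\kappa)$ |
| ZO-SPIDER-Coord [3] | Euclidean | $O(\kappa)$ | $O(dn+d\sqrt n\kappa)$ |
| [3] with John's ellipsoid | any | $O(d\kappa)$ | $O(dn+d^2\sqrt n\kappa)$ |
| Theorem 1 | any | $O(\kappa)$ | $\tilde O(dn+d\sqrt n\kappa)$ |
| Theorem 2 | any | $\tilde\Omega(\kappa)$ | $\tilde\Omega(\min\{d\sqrt n,n\}\kappa)$ |
| Corollary 1(b) | (3) | $O(\kappa)$ | $\tilde\Theta((nd)^{2/3}\kappa)$ |

## 6 Applications

**Large data sets.** Suppose $n\ge\sigma^2/\epsilon^2$ and $\epsilon\le\sigma/d$. Under the conditions of Corollary 1, the complexity is $\tilde\Theta(d\sigma L\Delta/\epsilon^3)$ in every norm. A choice of geometry then helps or hurts only through the values of $L$, $\sigma$ and $\epsilon$.

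**Perturbations in $\ell_p$.** For $2\le p\le\infty$, Kashin's theorem [17, Ch. 6] gives a subspace of dimension at least $d/2$ on which the dual norm is within a constant factor of a Euclidean norm. A scaled orthonormal basis of it is a $1$-frame. The rate $d\sqrt{\bar n}\kappa$ is therefore optimal for all $n$ in these norms, including $\ell_\infty$.

## 7 Conclusion

Once there are $d^2$ components, the iteration and query complexities of ZO nonconvex optimization do not depend on the norm, up to logarithms. With fewer components the query complexity does depend on it.

Three limitations remain. Below the threshold we do not determine the complexity of every norm. The general decoder is not shown to run in polynomial time. The upper bounds use exact function values with a small smoothing parameter.

## A Supplementary material

### A.1 Standard facts

We use Gaussian concentration, Anderson's inequality and the contraction principle [20]. Anderson's inequality implies that $\ell(M)$ and $\ell_*(M)$ are monotone in $MM^\top$. We also use the following results.

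**(F1) $K$-convexity** [17, Ch. 2]. For square-integrable $\theta:\mathbb R^N\to\mathbb R^d$,
$$\ell(\mathbb E[\theta(G)G^\top])\le C\lambda(\mathbb E\|\theta(G)\|^2)^{1/2}.$$

**(F2) The $M^*$ bound** (see [18]). For a $q\times d$ standard Gaussian matrix $A$, the quantity $\varrho(A)=\sup\{|v|:Av=0,\ \|v\|_*\le1\}$ satisfies $\mathbb E\varrho(A)^2\le C\ell(I)^2/q$.

**(F3) The Wills functional** [19]. For a convex body $V$ with width $w(V)=\mathbb E\sup_{x\in V}\langle x,G\rangle$,
$$(2\pi)^{-d/2}\int e^{-\operatorname{dist}(z,V)^2/2}\,dz\le e^{w(V)}.$$

**(F4) Second moments.** For martingale differences $X_j$, John's theorem gives $\mathbb E\|\sum X_j\|_*^2\le d\sum\mathbb E\|X_j\|_*^2$. For $\|\cdot\|_\infty$, the factor $d$ can be replaced by $C\lambda$ [21].

### A.2 A random resolution of the identity

Let $V$ be a symmetric convex body with Euclidean projection $\Pi$. Let $\pi_V$ be the probability density proportional to $e^{-\operatorname{dist}(z,V)^2/2}$, and put
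$$J_V(z)=\mathbb E[\Pi(z+G)G^\top].$$
This is the Jacobian of $z\mapsto\mathbb E\Pi(z+G)$. Since $\Pi$ is $1$-Lipschitz and is the gradient of a convex function, $J_V(z)$ is symmetric and $0\preceq J_V(z)\preceq I$.

**Lemma 1.** If $\mathbb P(BG\notin V)\le10^{-6}$ and $w=w(V)$, then
$$\pi_V\{z:|(I-J_V(z))B|\le|B|/8+10\sqrt w\}\ge e^{-w}/4.$$

**Proof:** Let $X=BG'$ and $Z=X+G''$, with $G,G',G''$ independent. Gaussian integration by parts in $G'$ gives
$$\mathbb E\operatorname{tr}B^\top(I-J_V(Z))B=\mathbb E\langle X,X-\Pi(X+\sqrt2G)\rangle. \tag{4}$$
For $x\in V$, the point $p=\Pi(x+\sqrt2G)$ satisfies $|p-x|^2\le\langle\sqrt2G,p-x\rangle$. Hence $\mathbb E|p-x|^2\le\sqrt2w$.

For arbitrary $x$, monotonicity and oddness of $\Pi$ give $\mathbb E\langle x,\Pi(x+\sqrt2G)\rangle\ge\mathbb E\langle x,\Pi(\sqrt2G)\rangle=0$.

Split (4) according to whether $X\in V$, and use $\mathbb E|X|^4\le3|B|^4$. This bounds (4) by
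$$2^{1/4}\sqrt w|B|+\sqrt3\cdot10^{-3}|B|^2\le\tfrac12(|B|/8+10\sqrt w)^2.$$
Since $(I-J_V)^2\preceq I-J_V$, Markov's inequality puts $Z$ in the stated set with probability at least $1/2$. With probability at least $1/4$ we also have $X\in V$. On the event $X\in V$, the density of $Z$ is at most $(2\pi)^{-d/2}e^{-\operatorname{dist}(z,V)^2/2}$, which is at most $e^w\pi_V(z)$ by (F3). □

**Lemma 2.** There is a law $\pi$ on sequences $0=P_0\preceq P_1\preceq\dots\preceq P_{m+1}=I$ for which $\ell(P_k)\le C\lambda^22^k$ always holds. For every matrix $B$ with $\ell(B)\le1$, there is a law $\pi_B$ on the same sequences such that:

1. $\operatorname{tr}B^\top(I-P_k)B\le C2^{-k}$ for all $k$, almost surely under $\pi_B$;
2. the law of $P_k$ under $\pi_B$ is at most $e^{C2^k}$ times its law under $\pi$.

**Proof:** Let $\mathcal B$ be the unit ball of $\|\cdot\|$. Starting from $\Sigma_0=0$, define
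$$\Gamma_k=4^{-k}I+\Sigma_k,\qquad V_k=10^3\Gamma_k^{-1/2}\mathcal B,\qquad z_k\sim\pi_{V_k},$$
$$J_k=J_{V_k}(z_k),\qquad \Sigma_{k+1}=\Sigma_k+64\,\Gamma_k^{1/2}J_k^2\Gamma_k^{1/2}.$$
Set $P_k=I-(I+4^k\Sigma_k)^{-1}$ for $k\le m$, and $P_{m+1}=I$. This sequence is increasing.

The map $\Gamma_k^{1/2}\Pi_{V_k}$ takes values in $10^3\mathcal B$, so (F1) gives $\ell(\Gamma_k^{1/2}J_k)\le C\lambda$. The triangle inequality for sums of independent Gaussian vectors then gives $\ell(\Sigma_k^{1/2})\le Ck\lambda$. Since $P_k^2\preceq P_k\preceq4^k\Sigma_k$, the bound on $\ell(P_k)$ follows for $k\le m$. For $k=m+1$ it follows from (1).

Now fix $B$ and put $B_k=\Gamma_k^{-1/2}B$. Chebyshev's inequality gives $\mathbb P(B_kG\notin V_k)\le10^{-6}$, and (1) gives $w(V_k)\le10^32^k$. Define $\pi_B$ by conditioning each successive $z_k$ on the set in Lemma 1 for $(V_k,B_k)$. The density of the first $k$ draws relative to $\pi$ is at most $\prod_{l<k}4e^{10^32^l}$. This proves the second claim.

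Finally, $\Gamma_{k+1}\succeq\frac14\Gamma_k^{1/2}(I+64J_k^2)\Gamma_k^{1/2}$. Writing $B_k=J_kB_k+(I-J_k)B_k$, we get
$$|B_{k+1}|\le2\big(|B_k|/8+|(I-J_k)B_k|\big)\le|B_k|/2+C2^{k/2}.$$
As $|B_0|\le\ell(B)\le1$, this gives $|B_k|^2\le C2^k$. The first claim follows because $\operatorname{tr}B^\top(I-P_k)B=4^{-k}|B_k|^2$ for $k\le m$. □

### A.3 Proof of Proposition 1

Put $\tau=\sqrt{ab}$. For a symmetric matrix $P$, let $D_P(\xi)$ be the Frobenius distance from $\xi\in\mathbb R^{d\times N}$ to the set
$$\Big\{\zeta:\sum_j\|P\zeta_j\|^2\le2b^2\ell(P)^2\Big\}.$$
Call $\xi$ *typical* if
$$\sum_{k=1}^{m+1}\mathbb E_\pi\exp\big(D_{P_k}(\xi)^2/(4\tau^2)\big)\le400\lambda^2.$$
The decoder returns any $\hat Z$ with $\sum_j\|\hat z_j\|_*^2\le a^2$ such that $Y-\hat Z$ becomes typical after at most $b/a$ columns are set to zero. It returns zero if there is none. The constraints are closed and the feasible set is compact, so the choice can be made measurably.

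**The truth is feasible.** Condition on $(\beta_j)$ with $\sum\beta_j^2\le b^2$. At most $b/a$ indices have $\beta_j>\tau$. Let $\xi$ be $Y-Z$ with those columns set to zero.

For fixed $P$, the function $D_P(\xi)$ is $\tau$-Lipschitz in $(g_j)$. By Markov's inequality it vanishes with probability at least $1/2$. Gaussian concentration gives $\mathbb P(D_P(\xi)>t\tau)\le e^{-t^2/2}$, so $\mathbb Ee^{D_P(\xi)^2/(4\tau^2)}\le2$. Since $m+1\le2\lambda$, the matrix $\xi$ is typical except with probability $1/(100\lambda)$.

**Every feasible point is accurate.** Suppose $\xi$ is typical and $\sum\|z_j\|_*^2\le a^2$. The rest of the proof is deterministic.

Let $\xi'$ be the typical matrix associated with $\hat Z$. Let $R$ be $\hat Z-Z$ with both exceptional sets of columns set to zero. The removed columns contribute at most $2a\sqrt{2b/a}\le3\tau$ to $\ell_*(\hat Z-Z)$. On the other columns, $R$ equals $\xi-\xi'$.

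For $0\preceq P\preceq I$, approximate $\xi$ and $\xi'$ by their nearest points in the set defining $D_P$. Cauchy–Schwarz gives
$$\operatorname{tr}R^\top PR=\langle PR,\xi-\xi'\rangle\le Cab\,\ell(P)+|PR|\big(D_P(\xi)+D_P(\xi')\big).$$
Since $|PR|^2\le\operatorname{tr}R^\top PR$, it follows that
$$\operatorname{tr}R^\top PR\le C\tau^2\ell(P)+2D_P(\xi)^2+2D_P(\xi')^2.$$
Fix any $B$ with $\ell(B)\le1$. Jensen's inequality, typicality and Lemma 2 give $\mathbb E_{\pi_B}D_{P_k}(\xi)^2\le C\tau^2(2^k+\lambda)$, and the same holds for $\xi'$. Therefore
$$\mathbb E_{\pi_B}\operatorname{tr}R^\top P_kR\le C\tau^2\lambda^22^k.$$
The positive semidefinite matrix $P_k-P_{k-1}$ is dominated by both $I-P_{k-1}$ and $P_k$. Hence
$$\operatorname{tr}B^\top R=\sum_{k=1}^{m+1}\operatorname{tr}B^\top(P_k-P_{k-1})R\le\sum_{k=1}^{m+1}\sqrt{\operatorname{tr}B^\top(I-P_{k-1})B}\,\sqrt{\operatorname{tr}R^\top P_kR}.$$
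Averaging under $\pi_B$ gives $\operatorname{tr}B^\top R\le C\lambda^2\tau$.

By duality, choose $\theta$ with $\mathbb E\|\theta(G)\|^2\le1$ and $\mathbb E\langle\theta(G),RG\rangle=\ell_*(R)$. By (F1), the last bound applies to $B=\mathbb E[\theta(G)G^\top]/(C\lambda)$. Thus $\ell_*(R)\le C\lambda^3\tau$. □

### A.4 Proof of Proposition 2

Scale so that $V=1$. Fix a level $l<m$, with $q=2^l<d$ and $N=N_0/q$ samples. These samples are independent and uniform.

**One sample.** Choose the first tolerance, using $A$ alone, so that $y=A\tilde v$ for some $\tilde v$ with $|\tilde v-v|\le1/d$. Choose the second so that $p=A'^\top(y'-A'v)/q$ has $|p|\le1/d$.

Let $u=v-v^\circ$, which is independent of $A'$. We have $\|v^\circ\|_*\le\|\tilde v\|_*$ and $\tilde v-v^\circ\in\ker A$. By (F2) and (1),
$$\mathbb E\|u\|_*^2\le C,\qquad\mathbb E|u|^2\le C(d\lambda)^2/q.$$
Let $e=u/|u|$, with any unit vector used if $u=0$, and let $\chi=A'e$. Then $A'^\top\chi=|\chi|^2e+|\chi|g_\perp$, where $g_\perp$ is standard Gaussian on $e^\perp$ given $(u,\chi)$.

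Introduce an independent $\gamma\sim N(0,1)$ and put $g=g_\perp+\gamma e$. This vector is standard Gaussian and independent of $(u,\chi)$. We obtain
$$Y=z+\beta g,\qquad z=\alpha u+p,\qquad \alpha=\frac{|\chi|^2-\gamma|\chi|}{q},\qquad\beta=\frac{|u||\chi|}{q}.$$
Here $\alpha$ is independent of $u$ and $\mathbb E(\alpha-1)^2=3/q$. Consequently
$$\mathbb E\|z\|_*^2\le C,\qquad\mathbb E\|z-u\|_*^2\le C/q,\qquad\mathbb E\beta^2\le C(d\lambda/q)^2.$$

**One level.** Use Proposition 1 with $a^2=C\lambda N$ and $b^2=C\lambda N(d\lambda/q)^2$. The reconstruction error is $r^l=\hat v^l-v=(\hat z-z)+(z-u)$. Apply Markov's inequality to the three moments above, and (F4) to the matrix with columns $z-u$. With probability at least $1-1/(50\lambda)$, the matrix $R^l$ of errors satisfies
$$\ell_*(R^l)\le C\lambda^4\sqrt{Nd/q}. \tag{5}$$

**All levels.** The output equals
$$\operatorname{avg}_{S_0}v+\sum_{l<m}\big(\operatorname{avg}_{S_l}r^l-\operatorname{avg}_{S_{l+1}}r^l\big)+\operatorname{avg}_{S_m}r^m.$$
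Given $R^l$, the $l$-th difference is $1/N$ times a Rademacher sum of differences of paired columns. By comparison with Gaussian multipliers, its expected norm is at most $C\ell_*(R^l)/N$. Under (5), this is at most $C\lambda^4\sqrt{d/N_0}$.

By (F4), the first term has root-mean-square error at most $2\sqrt{d/N_0}$. The tolerance at level $m$ makes the last term at most $\epsilon/10$.

Take $N_0$ to be a multiple of $2^m$ of order $C\lambda^{10}d/\epsilon^2$. By Markov's inequality, the error is at most $\epsilon/3$ with probability $3/4$. Each level uses at most $2N_0$ measurements, and no measurement depends on an earlier answer.

Repeat $C\log(2/\delta)$ times and return an estimate within $2\epsilon/3$ of more than half of the estimates. By Hoeffding's inequality, with probability $1-\delta$ such an estimate exists and is within $\epsilon$ of the mean. □

### A.5 Proof of Theorem 1

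Give each estimate failure probability $1/(100\kappa)$. Each uses fresh randomness. If all estimates so far are accurate, then $v_t$ carries at most $H+1$ errors, so $\|v_t-\nabla f(x_t)\|_*\le\epsilon/4$.

The following values of $V$ are then valid in Proposition 2:

- In Step 2, $V=2^h\epsilon/2$, by A1.
- In Step 1 with $t>0$, $V=\sigma+\epsilon$, because $\|v_{t-1}-\nabla f(x_t)\|_*\le3\epsilon/4$.
- At $t=0$, $V=\sigma+\sqrt{2L\Delta}$, because $\|\nabla f(0)\|_*^2\le2L\Delta$.

A union bound shows that all estimates are accurate with probability at least $0.9$. On this event any returned point is $\epsilon$-stationary. Every other iteration has $\langle\nabla f(x_t),u_t\rangle\ge\epsilon/2$ and lowers $f$ by at least $\epsilon^2/(8L)$. There are at most $8\kappa$ such iterations.

Step 2 runs at most $8\kappa/2^h$ times with a given $h<H$, each at cost $C\Lambda^{14}d4^h$. Step 1 runs at most $8\kappa/2^H$ times after $t=0$, each at cost $C\Lambda^{14}d\bar n$. The first estimate costs at most $C\Lambda^{14}d(\bar n+\kappa)$. Summing proves the bound. □

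### A.6 Proof of Proposition 3

By (F2) with $q=\lfloor d/2\rfloor$, there is a subspace $W$ of dimension at least $d/2$ on which
$$\|v\|_*\le|v|\le C\lambda\sqrt d\,\|v\|_*.$$
By (1), a uniform unit vector in $W$ has mean squared dual norm at most $2/d$. Hence some orthonormal basis of $W$ has at least $d/4$ members $b_j$ with $\|b_j\|_*\le2/\sqrt d$. The vectors $e_j=\frac{\sqrt d}2b_j$ satisfy (2). □

### A.7 Proof of Theorem 2

**Step 1: the instance.** The functions depend on $x$ through $w=(\langle e_j,x\rangle)_{j\le r}$. Positive integers $T=2^H\le\kappa$ and $\nu\le\bar n$ are fixed in Step 6. Put $h=\lceil C_1\Lambda\rceil$, with $C_1$ a large constant.

Take from $w$ a vector $y$ of $D=\lfloor r/2\rfloor$ coordinates and $2H+1$ further disjoint blocks of $h$ coordinates. There is room because $d\ge C\Lambda^2$.

Consider the complete binary tree with $T$ leaves, which have height zero. The root has its own block. At each lower height, all left children share one block and all right children share another. Write $z_v$ for the block of node $v$.

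Fix smooth nondecreasing functions as follows:

- $\varphi$ is odd, is the identity on $[-2,2]$, has zero derivative outside $[-4,4]$, and satisfies $|\varphi|\le3$.
- $\omega$ is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.
- $\Psi$ takes values in $[0,1]$, vanishes on $(-\infty,1/8]$, and has $\Psi'\ge1$ on $[1/4,1/2]$.

Each node $v$ gets an independent uniform *key* $\xi_v\in\{\pm1\}^h$. If $v$ has height $k$, put $s_k=2^{k/2}$ and
$$a_v=\frac1h\sum_{j=1}^h\xi_{v,j}\,\varphi(z_{v,j}/s_k),\qquad u_v=\omega(a_v).$$
Each leaf also gets a *table* of independent rows $\chi_{v,1},\dots,\chi_{v,\nu}\sim N(0,I_D/D)$. With a constant $R_0$ fixed in Step 2, let $\psi(t)=R_0\varphi(t/R_0)$ and
$$m_v=\frac1{\sqrt\nu}\sum_i\chi_{v,i},\qquad A_v(y)=\frac1{\sqrt\nu}\sum_i\psi(\langle\chi_{v,i},y\rangle).$$
Set $W_0=4R_0+6$ and $W_{k+1}=2W_k+2s_k+6s_{k+1}$, so that $W_k\le C2^k$. For a node $v$ of height $k$, define the operation
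$$[U,U']_v=(1-u_v)U+u_v(U'-W_k)-s_k\Psi(a_v).$$
For a leaf, define
$$U_v=-2R_0-A_v(y)-\big(1-\omega(|y-m_v|)\big)(a_v+3).$$
For a node $v$ of height $k+1$ with left child $v'$ and right child $v''$, define
$$U_v=\Big[U_{v'},\ \big[U_{v''},\,-s_{k+1}(a_v+3)\big]_{v''}\Big]_{v'}.$$
The objective is $F=U_{\rm root}+P$, where
$$P=\frac{|y|^2}2+\sum_{\text{blocks }z}\frac1{2hs_k}\sum_{j=1}^h(|z_j|-s_k)_+^2$$
and $k$ is the height of the block.

Expanding the recursion gives $U_{\rm root}=U^\circ-\sum_{\text{leaves}}\theta_vA_v(y)$. Here $U^\circ$ is the same construction with every $A_v$ replaced by zero. The weights $\theta_v\ge0$ do not depend on $y$, and their sum is at most one.

Assign each row index $i\le\nu$ to $\lfloor n/\nu\rfloor$ components, each equal to
$$U^\circ+P-\frac{n\sqrt\nu}{\nu\lfloor n/\nu\rfloor}\sum_{\text{leaves}}\theta_v\psi(\langle\chi_{v,i},y\rangle). \tag{6}$$
The remaining components equal $U^\circ+P$. The average of all $n$ components is $F$, and the coefficient in (6) is at most $2\sqrt\nu$.

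**Step 2: good tables.** With probability at least $0.95$, the following hold for all leaves, rows and $y$:
$$|\chi_{v,i}|\le2,\qquad|m_v|\le2,\qquad\Big\|\sum_{j\le D}\chi_{v,i,j}e_j\Big\|_*\le C\sqrt\Lambda, \tag{7}$$
$$|A_v(y)|+|\langle\nabla A_v(y),y\rangle|\le C_0\max\{1,|y|\}. \tag{8}$$
Bound (7) follows from (2), Gaussian concentration and a union bound.

For (8), let $g(t)$ be $\psi(t)$ or $t\psi'(t)$. Both functions are odd and bounded by $CR_0$. Their Lipschitz constants do not depend on $R_0$. Put
$$Z_R=\sup_{|y|\le R}\Big|\nu^{-1/2}\sum_ig(\langle\chi_{v,i},y\rangle)\Big|.$$
Oddness allows us to insert independent signs, so the contraction principle gives $\mathbb EZ_R\le CR\,\mathbb E|m_v|\le CR$. Also, $Z_R$ is $CR/\sqrt D$-Lipschitz in the underlying standard Gaussians. Thus $Z_R\le CR$ except with probability $e^{-D}$.

Apply this to all leaves and all dyadic $R\in[1,2R_0\sqrt\nu]$. For $|y|\ge R_0\sqrt\nu$, use boundedness of $g$. This proves (8) with $C_0$ independent of $R_0$, and we set $R_0=C_0+3$.

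Steps 3 and 4 assume (7) and (8). If $|y|\le R_0$, then $A_v(y)=\langle m_v,y\rangle$, and induction gives
$$-W_k\le U_v\le0\qquad\text{at height }k. \tag{9}$$
With $A_v$ replaced by zero, (9) holds everywhere. Together with (8), this gives $F(0)-\inf F\le CT$.

**Step 3: smoothness in the given norm.** A direction of norm at most one in $x$ induces a direction $\delta$ in $w$. By (2) and (7),
$$\|\delta\|_\infty\le1,\qquad|\delta|\le\vartheta,\qquad|\langle\chi_{v,i},\delta_y\rangle|\le C\sqrt\Lambda.$$
Along $\delta$, the first and second derivatives of $a_v$ and $u_v$ are $O(2^{-k/2})$ and $O(2^{-k})$.

In the recursion for $U^\circ$, a leaf has first derivative $O(\vartheta)$ and second derivative $O(\vartheta^2)$. Each bracket is a convex combination of functions of size $O(2^k)$, plus the term $-s_k\Psi(a_v)$.

By the product rule, the bound on first derivatives grows by at most $C2^{k/2}$ at height $k$. It is therefore $C(\vartheta+2^{k/2})$. The bound on second derivatives grows by at most $C(1+\vartheta2^{-k/2})$, so it is $C(\vartheta^2+H)$ at the root.

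The sum in (6) obeys the recursion
$$N_v=(1-u_{v'})N_{v'}+u_{v'}(1-u_{v''})N_{v''}.$$
Its values are bounded by $3R_0$. At a leaf its first and second derivatives are $O(\sqrt\Lambda)$ and $O(\Lambda)$. The increments at higher levels decay geometrically, so these bounds also hold at the root.

Finally, $P$ is $C\vartheta^2$-smooth. By polarization, every component is $S$-smooth with
$$S=C\Lambda(\sqrt{\bar n}+\vartheta^2).$$
Each component gradient is within $C\sqrt{\Lambda\nu}$ of $\nabla F$ in dual norm, and equals $\nabla F$ when $\nu=1$.

**Step 4: the gradient is large unless $a_{\rm root}>1/4$.** If $|y|>R_0$, then $|y-m_v|>1/2$ for every leaf. By (8), $\langle\nabla_yF,y\rangle\ge|y|^2-C_0|y|\ge|y|$. So assume $|y|\le R_0$.

Each $U_v$ depends on its own block only through $a_v$, and is nonincreasing in $a_v$. Say that a function *pushes* a node $v^*$ of height $k$ if $a_{v^*}\le1/2$ and its gradient in the block of $v^*$ is $-\gamma\nabla a_{v^*}$ for some $\gamma\ge s_k$.

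We claim that if $a_v\le1/4$, then either $|\nabla_y(U_v+P)|\ge1/4$, or $U_v$ pushes $v$ or one of its descendants.

For a leaf, $\nabla_y(U_v+P)$ is $y-m_v$ times a scalar that is at least one. If $|y-m_v|<1/4$, then $U_v$ pushes $v$ with $\gamma=1$.

For an internal node whose children have height $k$, there are three cases.

1. If $a_{v'}\le1/4$, then $\nabla U_v=\nabla U_{v'}-s_k\Psi'(a_{v'})\nabla a_{v'}$. The extra term affects only the block of $v'$, where it strengthens any push. The induction hypothesis applies.
2. If $1/4<a_{v'}\le1/2$, differentiate the outer bracket in $a_{v'}$. Its first argument is nonincreasing in $a_{v'}$, and its second does not involve this block. The term containing $\omega'$ is nonpositive by (9). The term containing $\Psi'$ is at most $-s_k$. So $U_v$ pushes $v'$.
3. If $a_{v'}>1/2$, then outside the block of $v'$ the gradient is that of the inner bracket. Apply cases 1 and 2 to $v''$. If $a_{v''}>1/2$ as well, the term $-s_{k+1}(a_v+3)$ pushes $v$.

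This proves the claim.

If $U_{\rm root}$ pushes $v^*$, some coordinate of its block has $t=\xi_{v^*,j}z_{v^*,j}/s_k\le1$. For that coordinate,
$$h\,\xi_{v^*,j}\,\partial_jF=-(\gamma/s_k)\varphi'(t)+\operatorname{sign}(t)(|t|-1)_+\le-1.$$
The first term gives this bound when $t\ge-2$, and the second gives it when $t<-2$.

Hence $a_{\rm root}\le1/4$ implies $|\nabla_wF|\ge1/h$. By (2),
$$a_{\rm root}\le1/4\quad\Longrightarrow\quad\|\nabla_xF\|_*\ge2\epsilon_0,\qquad\epsilon_0:=\frac1{2C_*\lambda h}\ge\frac c{\Lambda^2}. \tag{10}$$

**Step 5: each leaf costs $\nu D/4$ queries.** In this step we do not condition on (7) or (8). Put $q=\lfloor\nu D/4\rfloor$. Fix the random seed of an algorithm that makes fewer than $Tq$ queries, and count its output as one more query.

Divide the queries into consecutive phases of length $q$. Number the leaves $v_1,\dots,v_T$ from left to right. In phase $t$, call a node *finished* if all its leaves precede $v_t$. Call a query *tame* if
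$$a_v\le1/8\ \text{ for every unfinished }v,\qquad |y-m_{v_t}|\ge1/2.$$
At a tame query, every unfinished node has $u_v=\Psi(a_v)=0$. This has three consequences:

- Every leaf after $v_t$ has weight zero.
- The term $-s_k(a_v+3)$ of an unfinished internal node has weight zero, because its right child is unfinished.
- The term containing $a_{v_t}$ in $U_{v_t}$ vanishes.

The answer is therefore given by an expression involving only the query, the finished keys, the tables before $v_t$, and at most one number $\langle\chi_{v_t,i},y\rangle$.

Run the algorithm against a surrogate oracle that always returns this expression. Before any query in phase $t$, condition on the finished keys, the earlier tables, and the measurements taken so far from the table of $v_t$. These determine the query.

The unfinished keys are still uniform. Hoeffding's inequality gives $\mathbb P(a_v>1/8)\le e^{-h/1152}$ for each of them.

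Successive Gaussian conditioning shows that the current rows are independent Gaussians with covariances $(I-\Pi_i)/D$. Here $\Pi_i$ projects onto the span of the directions measured in row $i$, and $\sum_i\operatorname{rank}\Pi_i\le q$. Thus $m_{v_t}$ is Gaussian with covariance $\Sigma/D$, where $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge3D/4$. Anderson's inequality and Gaussian concentration give
$$\mathbb P(|y-m_{v_t}|<1/2)\le\mathbb P(|\Sigma^{1/2}G|^2<D/4)\le e^{-cD}.$$
Since $T^2q\le e^{C\Lambda}$, all surrogate queries are tame with probability at least $0.95$. In that case the true and surrogate runs coincide.

The root is never finished. So with probability at least $0.9$, the tables are good and (10) applies to the output. Averaging over the seed gives one good instance on which the algorithm fails with probability at least $0.9$.

**Step 6: scaling.** Replace each component $F_i(x)$ by
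$$f_i(x)=\frac{\epsilon\beta}{\epsilon_0}F_i(x/\beta),\qquad\beta=\frac{\epsilon S}{\epsilon_0L}.$$
Then A1 holds, and the gradient bound in (10) becomes $2\epsilon$.

Assumption A2 holds for $\nu=\max\{1,\lfloor c\bar n/\Lambda^5\rfloor\}$. The gap is at most $CT\epsilon^2S/(\epsilon_0^2L)$. It is at most $\Delta$ when $T$ is the largest power of two not exceeding
$$\frac{c\kappa}{\Lambda^5(\sqrt{\bar n}+\vartheta^2)}.$$
The hypothesis on $\kappa$ ensures $T\ge1$. The bound $Q^*\ge Tq$ is the first assertion.

**Iterations.** Remove $y$ and the tables, set $U_v=-(a_v+3)$ at the leaves, and make all components equal. Steps 3 and 4 now hold with $S=C\Lambda$, so we can take $T\ge c\kappa/\Lambda^5$.

Let phase $t$ be iteration $t$, and drop the condition on $y$ from the definition of tame. A tame answer depends only on the finished keys and the key of $v_t$. All these nodes are finished in the next phase. Hence every surrogate query is independent of the keys unfinished in its phase. For large $C_1$, the same union bound covers $(d\bar n\kappa)^{10}$ queries. So at least $T$ iterations are needed. □

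### A.8 Proof of Theorem 3

We use standard coordinates, with basis vectors $\mathbf e_j$, and scale so that $L=1$. We have $1\le\rho\le\sqrt d$ and $\|x\|\le\min\{\|x\|_1,\rho|x|\}$.

The algorithm takes random sparse steps. Such a step can have a large norm, but the next lemma shows that it changes the gradient only slightly.

**Lemma 3.** Let $F$ be $1$-smooth in this norm. Let $\delta$ have independent coordinates and mean $\bar\delta$, and put $s^2=\|\bar\delta\|^2+\sum_j\operatorname{Var}\delta_j$. Then
$$\mathbb EF(x+\delta)\le F(x)+\langle\nabla F(x),\bar\delta\rangle+s^2/2,$$
$$\mathbb E|\nabla F(x+\delta)-\nabla F(x)|^2\le10\rho^2s^2.$$

**Proof:** Assume $s>0$. Replacing one coordinate at a time shows that any $\beta$-smooth function $\phi$ satisfies
$$|\mathbb E\phi(x+\delta)-\phi(x+\bar\delta)|\le\frac\beta2\sum_j\operatorname{Var}\delta_j.$$
Taking $\phi=F$ gives the first claim.

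For $\|u\|=s$, the function $\phi(x)=F(x+u)-F(x)$ is $2$-smooth and lies within $s^2/2$ of $\langle\nabla F(x),u\rangle$. Hence
$$\langle\mathbb E\nabla F(x+\delta)-\nabla F(x+\bar\delta),u\rangle\le2s^2.$$
Maximizing over $u$ gives $\|\mathbb E\nabla F(x+\delta)-\nabla F(x)\|_*\le3s$. So this bias has Euclidean norm at most $3\rho s$.

Changing one coordinate by $t$ changes $\nabla F$ by at most $\rho|t|$ in Euclidean norm. The Efron–Stein inequality therefore bounds the variance by $\rho^2s^2$. □

**The algorithm.** Put $M=\lceil\rho^2\rceil$ and $b=\lceil M\rho^2\lambda\rceil$, and let $\eta$ be a small universal constant. Write $g_t=\nabla f(x_t)$. Let $\tilde g_t$ be its coordinatewise finite-difference approximation, each entry of which costs $2n$ queries.

When $M$ divides $t$, set $v_t=\tilde g_t$. Otherwise use the recursive update of [2], with measured inner products:
$$v_t=v_{t-1}+\frac1b\sum_{l=1}^b\big\langle\nabla f_{i_l}(x_t)-\nabla f_{i_l}(x_{t-1}),a_l\big\rangle a_l.$$
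The indices $i_l$ and sign vectors $a_l\in\{\pm1\}^d$ are independent and uniform.

Let $j$ maximize $|v_{t,j}|$. Let $J_t$ contain each coordinate independently with probability $\rho^{-2}$. Set
$$x_{t+1}=x_t-\eta\Big(v_{t,j}\mathbf e_j+\sum_{k\in J_t}\tilde g_{t,k}\mathbf e_k\Big).$$

**Analysis.** Put
$$S_t=\|v_t\|_\infty^2+|\tilde g_t|^2/\rho^2,\qquad E_t=\|v_t-g_t\|_\infty^2+|\tilde g_t-g_t|^2.$$
Given the past, the step has mean $-\eta(v_{t,j}\mathbf e_j+\tilde g_t/\rho^2)$ and satisfies $s^2\le3\eta^2S_t$. Lemma 3 gives
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\tfrac\eta2\mathbb E(S_t-E_t)+\tfrac32\eta^2\mathbb ES_t. \tag{11}$$
Within an epoch, $v_t-g_t$ is a martingale plus finite-difference errors. These errors tend to zero uniformly as $\mu\to0$.

A uniform sign vector satisfies $\mathbb E\|\langle u,a\rangle a\|_\infty^2=|u|^2$. So (F4) and Lemma 3 give
$$\sum_{t<T}\mathbb EE_t\le\frac{C\lambda M\rho^2\eta^2}b\sum_{t<T}\mathbb ES_t+T\zeta\le\frac14\sum_{t<T}\mathbb ES_t+T\zeta,$$
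where $\zeta\to0$ as $\mu\to0$.

Sum (11) and use $\|g_t\|_*^2\le2(S_t+E_t)$. This yields
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|_*^2\le C\Delta/T+C\zeta.$$
For $T=\lceil C\kappa\rceil$ and small $\mu$, a uniformly chosen iterate is $\epsilon$-stationary with probability $0.95$. The expected number of queries is
$$O\big(nd+T(nd/M+nd/\rho^2+b)\big)=O\big(nd+\lambda(nd)^{2/3}\kappa\big).$$
Stopping at twenty times this expectation gives a fixed budget with success probability $0.9$.

**The frame.** Take a real Fourier orthonormal basis $b_1,\dots,b_d$, so that $\|b_j\|_\infty\le\sqrt{2/d}$. Put $e_j=c\rho b_j/\sqrt\lambda$. Then (2) holds with $\vartheta=\rho$, because $\mathbb E\|G\|_\infty^2\le C\lambda$ and $|v|/\rho\le\|v\|_*\le|v|$. □
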